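# The Cost of Guiding a Diffusion Model with $k$ Time-independent Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work replaces the time-dependent classifier of a guided diffusion model by $k$ **time-independent** classifiers, each used on one time interval. We ask how far this can be improved if the classifiers and the intervals may be chosen freely. We measure the **cost** of guidance by the KL divergence of the guided path law from the unguided one. For standard Gaussian data and a $\Lambda$-Lipschitz class probability with values in $[1/4,3/4]$, time-dependent guidance costs at most $\log 3$. For each fixed $k$ and a sufficiently small total variation error, we construct a class for which any $k$ time-independent vector fields of at most linear growth cost $\Omega(\Lambda^{4/(5k)})$, in every dimension. The exponent is exact for vector fields: in sufficiently high dimension, $k$ of them reach every such class at cost $O(\Lambda^{4/(5k)})$, by running a clock in coordinates that the label barely uses. For gradients of Bayes classifiers we prove the weaker upper bound $O(\Lambda^{2/k})$. At a small fixed error, bounded worst-case cost requires $\Omega(\log\Lambda)$ classifiers, and $O(\log^{3/2}\Lambda)$ suffice.

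## 1 Introduction

Classifier guidance (Song et al., 2021; Dhariwal & Nichol, 2021) turns an unconditional diffusion model into a conditional one by adding the gradient of $\log p_t(y\mid x)$ to the score. It needs a classifier for every noise level. Anonymous (n.d.) proposed keeping only $k$ time-independent classifiers, each used on one interval of the reverse process, and extended the proposal to $k$ classifier-free guidance heads. They bounded the total variation error by $O(1/k)$, assuming among other things a bound on the time derivative of the guidance.

Their classifiers are Bayes classifiers on a uniform grid. Other training objectives or other grids might do much better, so a real limit on time-independent guidance has to cover all of them. Accuracy alone gives no such limit. For Gaussian data, one clean classifier at guidance scale $1/2$ turns the reverse process into a Langevin diffusion for the target, which converges if it runs long enough.

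What this shortcut increases is the amount of steering. We therefore study the cost $\frac14\mathbb E\int|u_t|^2dt$ of the added drift $u_t$. It equals the KL divergence between the guided and unguided path laws, and it is the usual penalty in control formulations of guidance and fine-tuning (Domingo-Enrich et al., 2025). The cost of exact time-dependent guidance stays bounded however fine the structure of the label is. We show that this fails for any fixed number of time-independent guides.

All results concern standard Gaussian data and $\Lambda$-Lipschitz class probabilities with values in $[1/4,3/4]$. There are three contributions.

(i) For fixed $k$ and error at most $c/k$, any $k$ time-independent fields of at most linear growth have worst-case cost $\Omega(\Lambda^{4/(5k)})$. This holds already in dimension one, even if the fields and the switching times are chosen with full knowledge of the target.

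(ii) For fixed $k$ and fixed error, in sufficiently high dimension, $k$ time-independent vector fields attain cost $O(\Lambda^{4/(5k)})$ for every class. These fields are not gradients.

(iii) In every dimension, $k$ Bayes classifiers attain cost $O(k^3\Lambda^{2/k})$ at fixed error. At a small fixed error, the number of classifiers needed for bounded worst-case cost lies between the orders $\log\Lambda$ and $\log^{3/2}\Lambda$.

## 2 Related Works

**Guidance with few noise levels.** The closest work is Anonymous (n.d.), which gives upper bounds only. Its argument that a single clean classifier suffices uses a transition kernel that is not normalized in general, and we do not rely on it. Sahu et al. (2026) bound the sampling error caused by learned classifiers. Xun & Price (2026) show that unconditional sampling with polynomially many queries to polynomially accurate scores needs $\widetilde\Omega(\sqrt d)$ noise levels. Their obstruction is missing information in high dimension. Ours is dynamical, and it persists when everything is known and $d=1$.

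**Autonomous dynamics.** De Nitti & Fernández-Real (2024) construct time-independent velocity fields that transport one measure to another without noise. Kadkhodaie et al. (2026) and Helbling et al. (2026) explain why models without time conditioning can work for data of low intrinsic dimension: the state reveals the noise level. For Gaussian data the unguided state carries no information about time, so a guide that needs a clock must build one and pay for it.

**Stochastic thermodynamics.** The principle that a time-homogeneous clock of relative precision $1/N$ dissipates order $N^2$ is due to Barato & Seifert (2015; 2016). Nishiyama & Hasegawa (2025) bound the Fisher information about time by the entropy production. Our Lemma 3.2 is a finite-difference form of their inequality, and we claim no novelty for it. The energy identity (3) goes back to Föllmer (1985). What is new here is the trade-off between cost and $k$, and the construction that attains it.

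## 3 Investigation of the Guidance Cost

### 3.1 Preliminaries

**Diffusion model.** Let the data distribution be the standard Gaussian $\gamma$ on $\mathbb R^d$, and let the forward process be the Ornstein–Uhlenbeck process. Write
$$\operatorname{div}_\gamma w=\operatorname{div}w-x\cdot w,\qquad \mathcal L=\operatorname{div}_\gamma\nabla,\qquad g_s=e^{s\mathcal L}g .$$
The norms $\|\cdot\|_p$ are those of $L^p(\gamma)$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

For $\Lambda\ge1$, let $\mathcal H(\Lambda,d)$ be the set of $\Lambda$-Lipschitz functions $h:\mathbb R^d\to[1/4,3/4]$. We regard $h$ as $p_0(y\mid\cdot)$. The target is $g\gamma$, where $g=h/\int h\,d\gamma$ is $4\Lambda$-Lipschitz with values in $[1/3,3]$. The Bayes classifier at noise level $s$ is proportional to $g_s$.

**Guidance.** The guided reverse process is
$$dY_t=(-Y_t+u_t(Y_t))\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\gamma,\quad 0\le t\le T. \tag{1}$$
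A classifier $\psi$ at guidance scale $a$ gives $u=2a\nabla\log\psi$. A classifier-free head (Ho & Salimans, 2022) gives a general vector field. We set
$$\mathsf{err}(u)=\mathsf{TV}(\mathrm{Law}(Y_T),g\gamma),\qquad \mathsf{cost}(u)=\frac14\,\mathbb E\int_0^T|u_t(Y_t)|^2dt .$$

The time-dependent guide $u_t=2\nabla\log g_{T-t}$ has a path law $Q^*$ with density $g(Y_T)/g_T(Y_0)\in[1/3,3]$ with respect to the unguided law. So its cost is at most $\log3$. It is exact when started from $g_T\gamma$, so its error is at most $\frac12\|g_T-1\|_1\le e^{-T}$.

A **$k$-guide** consists of times $0=t_0<\dots<t_k=T$ and Borel fields $u^1,\dots,u^k$ of at most linear growth, with $u_t=u^i$ on $(t_{i-1},t_i]$. As in Algorithm 1 of Anonymous (n.d.), each field is used on one interval at a constant scale. The horizon $T$ is part of the design. Since the unguided process is stationary, shortening $T$ is the same as switching guidance on late (Kynkäänniemi et al., 2024).

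### 3.2 A Lower Bound for All Time-independent Guides

**Theorem 3.1.** *There is $c>0$ such that the following hold for all $k,d,\Lambda\ge1$.*

*(a) For some $h\in\mathcal H(\Lambda,d)$, every $k$-guide with $\mathsf{err}\le c/k$ has*
$$\mathsf{cost}\ge c\,k^{-3}\Lambda^{4/(5k)}-1 .$$

*(b) For some $h\in\mathcal H(\Lambda,d)$, every $k$-guide with $\mathsf{err}\le c$ has $\mathsf{cost}\ge c\,\Lambda^{1/(45k)}-1$.*

By (b), a worst-case cost of at most $B$ requires $k\ge\log\Lambda/(45\log((B+1)/c))$. The theorem also bounds the KL divergence from $Q^*$, which differs from the cost by at most $\log3$.

Let $r_t\gamma$ be the law of $Y_t$, and put
$$v_t=u_t-\nabla\log r_t,\qquad V(t)=\int|v_t|^2r_t\,d\gamma,\qquad I(t)=\int|\nabla\log r_t|^2r_t\,d\gamma .$$
Time-independence enters only through the following speed limit.

**Lemma 3.2.** *Suppose that the fields are smooth and compactly supported. Let $\ell_i=t_i-t_{i-1}$ and $0\le\delta\le\ell_i/2$. Then*
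$$\big\|\sqrt{r_{t_i}}-\sqrt{r_{t_i-\delta}}\big\|_2\le\frac{\delta}{\ell_i}\Big(\int_{t_{i-1}}^{t_i}V\,dt\Big)^{1/2}.$$

The main idea is that one field serves only one band of spatial frequencies. Suppose that it runs for time $\ell$ at cost $E$ and creates an oscillation of frequency $\omega$.

- Mass must move a distance $1/\omega$, so $\omega^2\gtrsim1/(E\ell)$.
- By Lemma 3.2, the oscillation is present for a time $\ell/\sqrt E$ before the interval ends. Maintaining it against diffusion costs $\omega^2$ per unit time, so $\omega^2\lesssim E^{3/2}/\ell$.

Each field thus covers a range of $\omega^2$ of ratio $E^{5/2}$, and covering $[1,\Lambda^2]$ requires $E^{5k/2}\gtrsim\Lambda^2$. The proofs are in Appendix B.

### 3.3 Attaining the Exponent with a Clock

**Theorem 3.3.** *For $k\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C_{k,\varepsilon}$ with the following property. If $\Lambda\ge1$ and $d\ge d_0(k,\varepsilon,\Lambda)$, then every $h\in\mathcal H(\Lambda,d)$ has a $k$-guide with bounded smooth fields such that*
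$$\mathsf{err}\le\varepsilon,\qquad \mathsf{cost}\le C_{k,\varepsilon}\,\Lambda^{4/(5k)} .$$

**Corollary 3.4.** *Fix $k$ and $0<\varepsilon\le c/k$. For all large $\Lambda$ and all $d\ge d_0(k,\varepsilon,\Lambda)$,*
$$\sup_{h\in\mathcal H(\Lambda,d)}\ \inf\{\mathsf{cost}(u):u\text{ is a $k$-guide},\ \mathsf{err}(u)\le\varepsilon\}\ \asymp_{k,\varepsilon}\ \Lambda^{4/(5k)} .$$

In high dimension, a Lipschitz label barely depends on most coordinates. Sums of Hermite polynomials of those coordinates behave like Ornstein–Uhlenbeck variables of any integer rate. Each field drives a pair of such variables once around a circle of radius $N$ and reads the time from the angle. The circle closes, so these coordinates return to nearly their correct law.

During one turn, the field lowers the noise level of the conditional distribution by a factor $N^5$ at cost $O(N^2)$. One difficulty is that the clock shows the same reading at the start and at the end. The finest guidance therefore also acts at the start, and we must show that its effect is forgotten. The proof is in Appendix C.

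### 3.4 Bayes Classifiers

The next result uses only gradients of Bayes classifiers, and it holds in every dimension.

**Theorem 3.5.** *Let $h\in\mathcal H(\Lambda,d)$ and $\varepsilon\in(0,1)$.*

*(a) For each $k$, some $k$-guide made of Bayes classifiers at scale $1/2$ has $\mathsf{err}\le\varepsilon$ and $\mathsf{cost}\le C_\varepsilon k^3\Lambda^{2/k}$.*

*(b) For some $k\le C_\varepsilon\log^{3/2}(2\Lambda)$, a $k$-guide made of Bayes classifiers at scale $1$ has $\mathsf{err}\le\varepsilon$ and $\mathsf{cost}\le C$.*

Both parts use geometrically spaced noise levels. The sampler in (a) is annealed Langevin dynamics (Song & Ermon, 2019). The sampler in (b) is that of Anonymous (n.d.) on a different grid, and its analysis starts from the same Girsanov comparison. The proofs are in Appendix D.

## 4 Conclusion

For Gaussian data, a fixed number of time-independent guides can be accurate, but their worst-case cost grows polynomially with the Lipschitz constant of the label. For vector fields in high dimension and small error, the exponent is exactly $4/(5k)$.

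Several questions remain open. For gradient fields, and for vector fields in a fixed dimension, we only place the exponent between $4/(5k)$ and $2/k$. The clock construction gives no explicit $d_0$ and is not meant as a practical sampler. Our lower bound does not cover a guidance scale that varies within an interval.

## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under double-blind review, n.d.

A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*, 114:158101, 2015.

A. C. Barato and U. Seifert. Cost and precision of Brownian clocks. *Physical Review X*, 6:041053, 2016.

N. De Nitti and X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

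C. Domingo-Enrich, M. Drozdzal, B. Karrer, and R. T. Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. *ICLR*, 2025.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau, and P. Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.

J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

T. Kynkäänniemi, M. Aittala, T. Karras, S. Laine, T. Aila, and J. Lehtinen. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. *NeurIPS*, 2024.

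T. Nishiyama and Y. Hasegawa. Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790, 2025.

S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Common Tools

The density of (1) with respect to $\gamma$ solves
$$\partial_tr=\mathcal Lr-\operatorname{div}_\gamma(ur),$$
and this evolution contracts $L^1(\gamma)$. If $0\le g\le4$ and $\int g\,d\gamma=1$, then Mehler's formula and the spectral theorem give, in every dimension,
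$$\begin{gathered}\|\nabla g_s\|_\infty\le 3/\sqrt s,\qquad \|\mathcal L^jg_s\|_2\le C/s^j\quad(j=1,2),\\ \|g_s-1\|_2\le e^{-s}\|g-1\|_2,\qquad \|g_s-g\|_2\le\sqrt s\,\|\nabla g\|_2 .\end{gathered} \tag{2}$$

**Lemma A.1.** *Let $G$ be smooth with bounded gradient, $1/4\le G\le4$ and $\int G\,d\gamma=1$. Run the guide $\nabla\log G$ from the density $r_0=G+\operatorname{div}_\gamma J$, where $r_0,J\in L^2(\gamma)$. Then $\|r_t-G\|_1\le\|J\|_2/\sqrt t$.*

*Proof.* The process is reversible for $G\gamma$, with Dirichlet form $\int|\nabla\psi|^2G\,d\gamma$. Let $|\psi|\le1$, and let $\psi_t$ be its image under the semigroup. The spectral theorem gives $\int|\nabla\psi_t|^2G\,d\gamma\le1/(2et)$, so $\|\nabla\psi_t\|_2^2\le1/t$. Hence
$$\int\psi(r_t-G)\,d\gamma=\int\psi_t(r_0-G)\,d\gamma=-\int\nabla\psi_t\cdot J\,d\gamma\le\|J\|_2/\sqrt t. \qquad\square$$

**Lemma A.2.** *Let $u$ be bounded and smooth, and let $r_t$ be a density evolving under $u$. If $F_t$ is smooth, and $F$ and $\nabla F$ have polynomial growth uniformly in $t$, then*
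$$\|r_t-F_t\|_1\le\|r_0-F_0\|_1+\int_0^t\|\partial_sF-\mathcal LF+\operatorname{div}_\gamma(uF)\|_1\,ds .$$

*Proof.* For compactly supported $F$, this is Duhamel's formula with $L^1$ contraction. In general, multiply $F$ by a smooth cutoff $\xi(x/R)$ that equals $1$ for $|x|\le R$. The extra terms are at most a constant times $(|F|+|\nabla F|)\mathbf 1_{|x|\ge R}$, and they vanish in $L^1$ as $R\to\infty$. $\square$

## B Proof of the Lower Bound

### B.1 Reduction and Energy Identity

We may assume that each $u^i$ is smooth and compactly supported. Indeed, cutoff and mollification give such fields $u^i_n\to u^i$ almost everywhere, with a common linear growth bound. By Girsanov's theorem and dominated convergence, the path laws converge in total variation. Uniform fourth moment bounds then give convergence of the costs. The small change in the error is absorbed by decreasing $c$.

For such fields, the Feynman–Kac formula shows that $r_t$ is bounded above and below by positive constants and has bounded spatial derivatives. This justifies the integrations by parts below.

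We have $\partial_tr=-\operatorname{div}_\gamma(rv)$, so $\frac d{dt}\int r\log r\,d\gamma=\int r\,v\cdot\nabla\log r\,d\gamma$. Expanding $|u|^2=|v+\nabla\log r|^2$ gives
$$4\,\mathsf{cost}=\int_0^T(V+I)\,dt+2\int r_T\log r_T\,d\gamma\ \ge\ \int_0^T(V+I)\,dt. \tag{3}$$

### B.2 Proof of Lemma 3.2

Shift time so that the interval is $[0,\ell]$. Put $\lambda=1-\delta/\ell\ge1/2$, $\bar r_t=r_{\lambda t}$ and $\bar v_t=v_{\lambda t}$. Since $u$ does not depend on time, $\nabla\log(\bar r/r)=v-\bar v$. Therefore
$$\frac d{dt}\int\sqrt{r\bar r}\,d\gamma=\frac14\int\sqrt{r\bar r}\,(v-\lambda\bar v)\cdot(v-\bar v)\,d\gamma .$$
The inner product equals $|v-\sqrt\lambda\,\bar v|^2-(1-\sqrt\lambda)^2\,v\cdot\bar v$. By Cauchy–Schwarz, the derivative is at least $-\frac14(1-\sqrt\lambda)^2\sqrt{V(t)V(\lambda t)}$. Integrating from $r_0=\bar r_0$ and using Cauchy–Schwarz in time,
$$\|\sqrt{r_\ell}-\sqrt{r_{\lambda\ell}}\|_2^2\le\frac{(1-\sqrt\lambda)^2}{2\sqrt\lambda}\int_0^\ell V\,dt\le\frac{\delta^2}{\ell^2}\int_0^\ell V\,dt. \qquad\square$$

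### B.3 Proof of Theorem 3.1

**The label.** Take $m=k+1$ for (a) and $m=45k$ for (b). Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. The functions $\chi_j(x)=\chi(mx_1-j+1)$, $1\le j\le m$, are supported in disjoint slabs of width $1/m$. For a large absolute constant $C_0$, put
$$R=\Big(\frac{\Lambda}{C_0m^2}\Big)^{1/(m-1)},\qquad\omega_j=C_0m^2R^{j-1},\qquad h=\frac12+\frac14\sum_{j=1}^m\chi_j^2\cos(\omega_jx_1).$$
Note that $R\ge\Lambda^{1/(m-1)}/(4C_0)$. If $R<2$, the claimed bound is negative for small $c$, so assume $R\ge2$. Since $\|\nabla\chi_j\|_\infty\le\omega_j\le\Lambda$, we have $h\in\mathcal H(\Lambda,d)$.

**Amplitudes.** For $r\ge0$, define
$$a_j(r)=\int\chi_j^2\cos(\omega_jx_1)\,r\,d\gamma,\qquad M_j(r)=\int\chi_j^2\,r\,d\gamma,\qquad A_j(r)=\frac{a_j(r)}{\sqrt{M_j(r)+1/m}} .$$
Integrating the oscillating terms by parts gives
$$a_j(g)=\frac{\int\chi_j^4\,d\gamma}{8\int h\,d\gamma}+O(1/\omega_j)\ge\frac{2c_1}{m},$$
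where $c_1\in(0,1]$ depends only on $\chi$ and $C_0$ is large. Also $M_j(g)\le2/m$.

Call $j$ *good* if the integral of $|r_T-g|$ against $\gamma$ over slab $j$ is at most $c_1/m$. For good $j$,
$$A_j(r_T)\ge\alpha:=\frac{c_1}{2\sqrt m}.$$
If $\mathsf{err}\le c_1/(2m)$, every index is good. If $\mathsf{err}\le c_1/4$, at least $m/2$ indices are good.

**Three estimates.** Drop the index $j$. Since $|a|\le M$, differentials satisfy
$$|dA|\le\frac{|da|+|dM|/2}{\sqrt{M+1/m}}.$$
The equation $\partial_tr=-\operatorname{div}_\gamma(rv)$ and Cauchy–Schwarz give $|\dot a|\le3\omega\sqrt{MV}$ and $|\dot M|\le2\omega\sqrt{MV}$. Hence
$$\Big|\frac d{dt}A(r_t)\Big|\le4\omega\sqrt{V(t)}. \tag{4}$$
Next, $a$ and $M$ are quadratic forms in $\sqrt r\in L^2(\gamma)$, with gradients of norm at most $2\sqrt M$. Hence
$$|A(r)-A(r')|\le3\|\sqrt r-\sqrt{r'}\|_2. \tag{5}$$
Finally, integration by parts gives
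$$a=-\frac1\omega\int\sin(\omega x_1)\big[2\chi_j\partial_1\chi_j+\chi_j^2(\partial_1\log r-x_1)\big]r\,d\gamma .$$
So $\omega|a|\le\sqrt M(\sqrt I+Cm)$, and for large $C_0$,
$$|A(r_t)|\le\frac{\sqrt{I(t)}}{\omega}+\frac\alpha4. \tag{6}$$

**Each field serves one band.** Put
$$e_i=1+\alpha^{-2}\int_{t_{i-1}}^{t_i}(V+I)\,dt,\qquad b_{ij}=\min\Big\{1,\ 4\sqrt{\omega_j^2\ell_ie_i},\ \frac{48\,e_i^{3/2}}{\omega_j^2\ell_i}\Big\}.$$
We claim that
$$\sum_{i=1}^kb_{ij}\ge\frac12\qquad\text{for every good }j. \tag{7}$$

By (6), $A_j(r_0)\le\alpha/4$. Let $t_*$ be the last time at which $A_j(r_t)=\alpha/2$. On $[t_*,T]$, (6) gives $I\ge\alpha^2\omega_j^2/16$. If $[t_*,T]$ meets the $i$th interval, it does so in a segment $[t_i-\delta_i,t_i]$, and therefore $\delta_i\le16e_i/\omega_j^2$.

Let $\alpha\beta_i$ be the absolute change of $A_j$ over this segment, with $\beta_i=0$ if there is no segment. Then $\sum_i\beta_i\ge1/2$, so also $\sum_i\min\{1,\beta_i\}\ge1/2$. We bound $\beta_i$ as follows.

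- By (4) and Cauchy–Schwarz, $\beta_i\le4\sqrt{\omega_j^2\ell_ie_i}$.
- If $\delta_i\le\ell_i/2$, then (5) and Lemma 3.2 give $\beta_i\le3(\delta_i/\ell_i)\sqrt{e_i}\le48e_i^{3/2}/(\omega_j^2\ell_i)$.
- If $\delta_i>\ell_i/2$, then $\omega_j^2\ell_i<32e_i$, so $48e_i^{3/2}/(\omega_j^2\ell_i)>1$.

Thus $\min\{1,\beta_i\}\le b_{ij}$, which proves (7).

**Part (a).** All $k+1$ indices are good. By (7), each $j$ has an $i$ with $b_{ij}\ge1/(2k)$, which implies
$$\frac1{64k^2e_i}\le\omega_j^2\ell_i\le96k\,e_i^{3/2}.$$
Two indices share the same $i$, so $R^2\le6144\,k^3e_i^{5/2}$. By (3),
$$\mathsf{cost}\ge\frac{\alpha^2(e_i-1)}4\ge c\,k^{-11/5}\Lambda^{4/(5k)}-1 .$$

**Part (b).** Fix $i$. We have $b_{ij}=1$ exactly when $1/(16e_i)\le\omega_j^2\ell_i\le48e_i^{3/2}$. Since $R\ge2$, this holds for at most $6+\frac54\log_Re_i$ indices. The remaining $b_{ij}$ form two geometric sequences, each with sum at most $2$.

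Let $\bar e$ be the mean of the $e_i$. Summing (7) over the good indices and using concavity,
$$\frac{45k}4\le\sum_{i=1}^k\Big(10+\frac54\log_Re_i\Big)\le10k+\frac{5k}4\log_R\bar e .$$
So $\bar e\ge R$. By (3), $\mathsf{cost}\ge k\alpha^2(R-1)/4\ge c\Lambda^{1/(45k)}-1$. $\square$

## C Proof of the Matching Upper Bound

### C.1 One Turn of the Clock

**Lemma C.1.** *Fix $\eta\in(0,1)$ and $\sigma_0>0$. There are $C_\eta$ and $N_0=N_0(\eta,\sigma_0)$ such that, for all $N\ge N_0$ and $\sigma\in(0,\sigma_0]$, there is an integer $n$ with the following property. Put*
$$\ell=\sigma/N^2,\qquad\sigma_-=\sigma/N^5 .$$
*Let $d'$ be arbitrary, and let $g$ on $\mathbb R^{d'}$ satisfy $1/4\le g\le4$, $\int g\,d\gamma=1$ and $g-1\in C_c^\infty$. Then there is a bounded smooth field of $(x,z)\in\mathbb R^{d'}\times\mathbb R^{2n}$ which, run for time $\ell$,*

*(a) carries the density $g_\sigma(x)$ to within $7\eta$ of $g_{\sigma_-}(x)$ in $L^1(\gamma)$ on the product space;*

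*(b) costs at most $C_\eta N^2$ from any initial law whose $z$-marginal is $\gamma$.*

*Proof.* The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$. The symbol $o(1)$ refers to $n\to\infty$ with $\eta,N,\sigma$ fixed, uniformly in $d'$ and $g$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Choose $K\ge1$ and a smooth radial probability density $f$, supported in the disc of radius $K$, such that
$$\int|f-\varphi|\le\eta,\qquad\mathbb P\Big(|\xi|+\sqrt2\sup_{t\le1}|B_t|\ge K\Big)\le\eta,$$
where $\xi\sim\varphi$ and $B$ is a planar Brownian motion. Put
$$\mu=\Big\lfloor\frac{\eta}{\ell\,(1+\int|\Delta f|)}\Big\rfloor .$$
For large $N_0$ we have $\mu\ge1$, $\mu\ell\asymp1$, $\mu\ell\le1$ and $\mu\ell\int|\Delta f|\le\eta$.

**Step 1: the clock.** Let $b$ be the velocity field of the rigid rotation of $\mathbb R^2$ about $o=(0,N)$ with angular speed $\Omega=2\pi/\ell$. Let $\bar S_t$ be the orbit of the origin, so that $\bar S_0=\bar S_\ell=0$. Choose a smooth compactly supported field $a$ with $|a|\lesssim N$ and
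$$a(S)=S+b(S)/\mu\qquad\text{for }|S|\le3N .$$

Let $H$ be the Hermite polynomial of degree $\mu$ with $\|H\|_2=1$. Then $\mathcal LH=-\mu H$ and $\|H'\|_2^2=\mu$. For $l=1,2$, set
$$S_l(z)=n^{-1/2}\sum_{j=1}^nH(z_{lj}),\qquad\Gamma_l=|\nabla S_l|^2=\frac1n\sum_{j=1}^nH'(z_{lj})^2 .$$
Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,\mu+1]$ and $0$ beyond $\mu+2$. The $z$-component of our field is
$$w(z)=\sum_{l=1}^2\zeta(\Gamma_l)\,a_l(S)\,\nabla S_l .$$
It does not depend on $x$, and $|w|^2\lesssim\mu N^2$. Along the guided process,
$$dS_l=\big(-\mu S_l+\zeta(\Gamma_l)\Gamma_l\,a_l(S)\big)dt+dM_l,$$
where $M_1,M_2$ are orthogonal martingales with $d\langle M_l\rangle=2\Gamma_l\,dt$.

Without guidance, the law of large numbers in $C[0,\ell]$ gives $\sup_t|\Gamma_l-\mu|\to0$ in probability. The same holds with guidance, because the Girsanov density is bounded in $L^2$ uniformly in $n$. By the martingale central limit theorem, the process $S$ converges in law to the solution of
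$$dS=\mu(a(S)-S)\,dt+\sqrt{2\mu}\,dB,\qquad S_0\sim\varphi .$$

Until $|S_t-\bar S_t|$ reaches $N$, this limit has drift $b$. In the rotating frame, $S_t-\bar S_t$ is then $S_0$ plus $\sqrt{2\mu}$ times a Brownian motion. Let $\tau$ be the first time at which $|S_t-\bar S_t|\ge K$ or some $\Gamma_l\ge\mu+1$. It follows that
$$\mathbb P(\tau\le\ell)\le\eta+o(1). \tag{8}$$

**Step 2: the guidance on $x$.** Let $\theta(S)$ be the angle about $o$, normalized by $\theta(\bar S_t)=\Omega t$, and put $\kappa=2K/N$. If $|S-\bar S_t|\le K$, then $|\theta(S)-\Omega t|\le\kappa$ modulo $2\pi$.

Choose a smooth $\lambda:\mathbb R\to[0,1]$ equal to $1$ for $\theta\le\kappa$ and $0$ for $\theta\ge2\kappa$, with $|\lambda'|\lesssim N$ and $|\lambda''|\lesssim N^2$. Put
$$G_\theta=\lambda(\theta)\,g_{\sigma_-}+(1-\lambda(\theta))\,g_\sigma .$$

Let $y(\theta)=1/N+|2\pi-\theta|$. Choose a smooth function $s(\theta)$ equal to $\sigma$ for $\theta\le4$ and to $\sigma_-$ for $\theta\ge2\pi-\kappa$, such that on $[0,2\pi+\kappa]$
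$$s\asymp\sigma y^5,\qquad|s'|\lesssim s/y,\qquad|s''|\lesssim s/y^2. \tag{9}$$
For example, round the two corners of $\min\{1,\,1/N+(2\pi-2\kappa-\theta)_+\}$, take the fifth power and multiply by $\sigma$.

The $x$-component of our field is
$$u=\begin{cases}\nabla\log G_\theta,&0\le\theta\le\pi,\\[2pt] (1-\Omega s'(\theta))\,\nabla\log g_{s(\theta)},&\pi\le\theta\le2\pi,\end{cases}$$
multiplied by a smooth cutoff equal to $1$ when $\big||S-o|-N\big|\le K$ and $0$ when it exceeds $2K$. The two formulas agree near $\theta=\pi$ and near $\theta=0\equiv2\pi$, so $u$ is smooth.

**Step 3: the cost.** The field $w$ costs $O(\mu\ell N^2)=O(N^2)$. On the second arc, (2) and (9) give
$$|u|^2\lesssim\frac{\Omega^2s'^2+1}{s}\lesssim\frac{N^2}{\ell}+\frac1{\sigma_-(Ny)^5},$$
and $1+|S|\lesssim Ny$ on the support of $u$. For $0\le\theta\le2\kappa$ we have $|u|^2\lesssim1/\sigma_-$, and $|S|\lesssim1$ on the support. On the rest of the first arc, $|u|^2\lesssim1/\sigma$. So everywhere
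$$|u|^2\lesssim N^2/\ell+\sigma_-^{-1}(1+|S|)^{-5}.$$

Since $|\bar S_t|/2\le N$, the limit process of Step 1 satisfies $\mathbb P(|S_t-\bar S_t|\ge|\bar S_t|/2)\le Ce^{-c|\bar S_t|^2}$. Hence it satisfies $\mathbb E(1+|S_t|)^{-5}\lesssim(1+|\bar S_t|)^{-5}$. Since $|\bar S_t|=2N\sin(\Omega t/2)$, the time integral of this bound is $O(\ell/N)$. For large $n$, the field $u$ therefore costs $O(N^2+\ell/(N\sigma_-))=O(N^2)$. This proves (b).

**Step 4: an approximate solution.** For a smooth function $\Psi(S)$,
$$\operatorname{div}_\gamma(\Psi\nabla S_l)=\Gamma_l\,\partial_l\Psi-\mu S_l\Psi .$$
In $L^1(\gamma)$ we have $\Gamma_l\to\mu$, $\zeta(\Gamma_l)\to1$, and
$$\nabla\Gamma_l\cdot\nabla S_l=2n^{-3/2}\sum_j(H'^2H'')(z_{lj})\to0 .$$
Let $\Phi(S,x)$ be smooth and supported in $|S|\le3N$. Using these facts, $\nabla\varphi=-S\varphi$ and $\operatorname{div}b=0$, we obtain
$$\mathcal L_z\frac\Phi\varphi-\operatorname{div}_{\gamma,z}\Big(w\frac\Phi\varphi\Big)=\frac{\mu\Delta_S\Phi-b\cdot\nabla_S\Phi}{\varphi}+\mathcal E, \tag{10}$$
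where $\|\mathcal E\|_1\le o(1)\sup_S\sum_{j\le2}\|\nabla_S^j\Phi(S,\cdot)\|_1$.

Put $f_t(S)=f(S-\bar S_t)$. Since $f$ is radial, $(\partial_t+b\cdot\nabla)f_t=0$. For $\ell/4\le t\le\ell$, set
$$\Phi_t=f_t(S)\,g_{s(\theta(S))}(x),\qquad F_t=\Phi_t/\varphi(S),$$
using the branch of $\theta$ near $\Omega t$. On the support of $f_t$ we have $\theta\in[\pi/2-\kappa,2\pi+\kappa]$, and throughout this range $u=(1-\Omega s')\nabla\log g_s$. Since $b\cdot\nabla\theta=\Omega$,
$$(\partial_t+b\cdot\nabla_S)\Phi=f_t\,\Omega s'\,\mathcal Lg_s=\mathcal L_x\Phi-\operatorname{div}_{\gamma,x}(u\Phi).$$
So the residual of $F$ in Lemma A.2 is $-\mu\Delta_S\Phi/\varphi-\mathcal E$.

By (2) and (9), the first two $S$-derivatives of $g_{s(\theta(S))}$ have norm $O(1/(Ny))$ in $L^1(\gamma)$. In particular, $\|\mathcal E\|_1=o(1)$. On the support of $f_t$ we have $y\asymp y(\Omega t)$, so
$$\|\Delta_S\Phi_t(S,\cdot)\|_1\le|\Delta f_t(S)|+O\Big(\frac{|\nabla f_t(S)|+f_t(S)}{N\,y(\Omega t)}\Big).$$
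This majorant does not depend on $g$. By the central limit theorem, $\mathbb E_\gamma[\Theta(S)/\varphi(S)]\to\int\Theta$ for every continuous compactly supported $\Theta$. The integrated residual is therefore at most
$$\mu\ell\Big(\int|\Delta f|+O\big(\tfrac{\log N}N\big)\Big)+o(1)\le\eta+O\big(\tfrac{\log N}N\big)+o(1). \tag{11}$$

Also $\|f(S)/\varphi(S)-1\|_1\le\eta+o(1)$. Since $s=\sigma_-$ on the support of $f_\ell$,
$$\|F_\ell-g_{\sigma_-}\|_1\le\eta+o(1). \tag{12}$$
The same calculation for $z$ alone, with $\Phi_t=f_t$ on $[0,\ell/4]$, shows that the density $\pi$ of the $z$-marginal at time $\ell/4$ satisfies
$$\|\pi-f_{\ell/4}(S)/\varphi(S)\|_1\le2\eta+o(1). \tag{13}$$

**Step 5: the start is forgotten.** Condition on the path of $z$, which is independent of the initial value of $x$ and of the noise driving $x$. Let $r_t$ be the conditional density of $x$. It is adapted to $z$, and $r_0=g_\sigma$. The functions $g_s-1$ are Schwartz, so $r_t$ and its spatial derivatives have deterministic bounds.

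Put $t_A=3\kappa/\Omega\asymp\ell/N$. For $t<t_A\wedge\tau$, the guide is $\nabla\log G$ with $G=G_{\theta(S_t)}$. Thus
$$\partial_tr=\operatorname{div}_\gamma J,\qquad J=G\,\nabla(r/G).$$
The first two $S$-derivatives of $1/G$ are $O(1)$, uniformly in $x$. Before $\tau$, the drift and the quadratic variation rate of $S$ are $O(N/\ell)$. Itô's formula for $X_t=\int r_t^2/G\,d\gamma$ therefore gives
$$dX_t\le-2\Big(\int|J|^2/G\,d\gamma\Big)dt+O(N/\ell)\,X_t\,dt+d(\text{martingale}).$$
We have $X_0\lesssim1$ and $t_AN/\ell\lesssim1$. By Grönwall's inequality, $\mathbb E\int_0^{t_A\wedge\tau}\|J\|_2^2\,dt\lesssim1$.

On the event $\{\tau>\ell\}$, we have $r_{t_A}=g_\sigma+\operatorname{div}_\gamma\int_0^{t_A}J\,dt$, and the guide equals $\nabla\log g_\sigma$ throughout $[t_A,\ell/4]$. Lemma A.1, Cauchy–Schwarz and (8) give
$$\mathbb E\|r_{\ell/4}-g_\sigma\|_1\le O\big(\sqrt{t_A/\ell}\big)+2\,\mathbb P(\tau\le\ell)\le O(N^{-1/2})+2\eta+o(1).$$

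Together with (13), this puts the joint density at time $\ell/4$ within $4\eta+O(N^{-1/2})+o(1)$ of $F_{\ell/4}$. By Lemma A.2, (11) and (12), the final $L^1$ error is at most $6\eta+O(N^{-1/2})+o(1)$. Taking $N_0$ large and then $n$ large proves (a). $\square$

### C.2 Proof of Theorem 3.3

Put $\eta=\varepsilon/(6k)$, $\sigma_0=\log(3/\eta)$, and
$$N=\max\big\{N_0,\ (16\sigma_0\Lambda^2/\eta^2)^{1/(5k)}\big\},\qquad\sigma_i=\sigma_0N^{-5i}.$$
Let $n_i$ be given by Lemma C.1 for $\sigma=\sigma_{i-1}$, and let $n=2\sum_{i=1}^kn_i$. This number depends only on $k$, $\varepsilon$ and $\Lambda$. Assume $d\ge d_0:=16\Lambda^2n/\eta^2$.

Let $z$ consist of the $n$ coordinates with the smallest values of $\|\partial_jg\|_2^2$, and let $x$ consist of the others. Let $\bar g(x)$ be the Gaussian average of $g$ over $z$. Since $\sum_j\|\partial_jg\|_2^2\le16\Lambda^2$, the Gaussian Poincaré inequality gives
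$$\|g-\bar g\|_2^2\le16\Lambda^2n/d\le\eta^2 .$$
By (2), $\|\bar g_{\sigma_k}-\bar g\|_2\le4\Lambda\sqrt{\sigma_k}\le\eta$.

Cut off and mollify $\bar g-1$, and correct the mean by a small bump. This gives a function $\tilde g$ that satisfies the hypotheses of Lemma C.1 and $\|\tilde g-\bar g\|_2\le\eta$. Then
$$\|\tilde g_{\sigma_0}-1\|_1\le\eta,\qquad\|\tilde g_{\sigma_k}-g\|_1\le3\eta .$$

Split $z$ into blocks of sizes $2n_1,\dots,2n_k$. On the $i$th interval, apply the field of Lemma C.1 for $\tilde g$ and $\sigma_{i-1}$ to $x$ and the $i$th block. Leave the other blocks unguided. The $i$th block has law $\gamma$ when its interval begins, so the total cost is at most $kC_\eta N^2\le C_{k,\varepsilon}\Lambda^{4/(5k)}$. By $L^1$ contraction the errors add, giving $\|r_T-g\|_1\le(7k+4)\eta\le2\varepsilon$. $\square$

## D Proof of Theorem 3.5

**Part (a).** Let $\sigma_0>\dots>\sigma_k$ be a geometric sequence with $\sigma_0=\log(4/\varepsilon)$ and $\sigma_k=\varepsilon^2/(64\Lambda^2)$. By (2), both $\|g_{\sigma_0}-1\|_1$ and $\|g_{\sigma_k}-g\|_1$ are at most $\varepsilon/2$.

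Use $u^i=\nabla\log g_{\sigma_i}$ for a time $\ell_i=36k^2\sigma_{i-1}/\varepsilon^2$. We have
$$g_{\sigma_{i-1}}=g_{\sigma_i}+\operatorname{div}_\gamma J,\qquad J=\int_{\sigma_i}^{\sigma_{i-1}}\nabla g_s\,ds,\qquad\|J\|_2\le6\sqrt{\sigma_{i-1}} .$$
By Lemma A.1, each interval adds at most $\varepsilon/k$ to the $L^1$ error, so $\mathsf{err}\le\varepsilon$. By (2),
$$\mathsf{cost}\le C\sum_i\ell_i/\sigma_i\le Ck^3\varepsilon^{-2}(\sigma_0/\sigma_k)^{1/k}\le C_\varepsilon k^3\Lambda^{2/k}.$$

**Part (b).** Put $T=\log(2/\varepsilon)$, $\eta=c\varepsilon/\sqrt{\log(2\Lambda)}$ and $\sigma_i=T(1+\eta)^{-i}$. Let $k\ge1$ be minimal with $\sigma_{k-1}\le\eta^2/\Lambda^2$, and reset $\sigma_k=0$. Then
$$k\le C\eta^{-1}\log(T\Lambda^2/\eta^2)\le C_\varepsilon\log^{3/2}(2\Lambda).$$
Use $u^i=2\nabla\log g_{\sigma_{i-1}}$ while $T-t\in[\sigma_i,\sigma_{i-1})$, and call the resulting path law $Q$.

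We compare $Q$ with $Q^*$, whose marginal densities are at most $3$. On the last interval both guides are $O(\Lambda)$. On every other interval, $\sigma_{i-1}-\sigma_i\le\eta s$ for all $s$ in the interval. Girsanov's theorem and Cauchy–Schwarz give
$$\mathrm{KL}(Q^*\|Q)\le C\eta^2+C\eta^2\int_0^\infty s^2\|\partial_s\nabla\log g_s\|_2^2\,ds .$$
By (2), the integrand is at most $C(s^2\|\nabla\mathcal Lg_s\|_2^2+s\|\mathcal Lg_s\|_2^2)$. By the spectral theorem, its integral is at most $C\|g\|_2^2$. Thus $\mathrm{KL}(Q^*\|Q)\le C\eta^2$, and Pinsker's inequality gives $\mathsf{err}\le e^{-T}+C\eta\le\varepsilon$ for small $c$.

Let $W=\frac14\int_0^T|u_t(Y_t)|^2dt$. By (2), $W\le C(1+\eta k)$ on every path. Also
$$\mathbb E_{Q^*}W\le2\log3+2\,\mathrm{KL}(Q^*\|Q)\le C .$$
Finally, $dQ\le2\,dQ^*+2(\sqrt{dQ}-\sqrt{dQ^*})^2$ and $\int(\sqrt{dQ}-\sqrt{dQ^*})^2\le\mathrm{KL}(Q^*\|Q)$. Therefore
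$$\mathsf{cost}=\mathbb E_QW\le C+C\eta^2(1+\eta k)\le C+C\eta^2\log(T\Lambda^2/\eta^2)\le C. \qquad\square$$
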